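# The Efron–Morris rule one row at a time: A short proof of the risk formula

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Efron & Morris (1972) gave a rule for estimating the means of $k$ independent $p$-variate normal vectors with identity covariance matrix. For $k>p+1$ they found its exact risk and showed that it dominates the maximum likelihood estimator. We prove their theorem by observing that each row of the rule is a James–Stein estimator, applied to the residual from regressing that row of the data on the others. The proof uses one orthogonal projection and one derivative in a single real variable. It needs no Wishart theory, completeness argument or matrix differentiation. The same observation yields their relative savings loss formula, their extension to an independently estimated covariance matrix, and a risk bound conjectured by Matsuda.

*Some key words:* Empirical Bayes; Efron–Morris estimator; Stein's estimator; Regression residuals; Matrix quadratic loss.

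## 1. INTRODUCTION

Let the data consist of independent vectors

$$
x_i\sim\mathcal N_p(\theta_i,I)\qquad(i=1,\ldots,k),\tag{1·1}
$$

arranged as the columns of a $p\times k$ matrix $X$ with mean $\theta$. The risk of an estimator $\delta$ of $\theta$ is

$$
R(\theta,\delta)=\frac1{pk}E_\theta\operatorname{tr}\{(\delta-\theta)(\delta-\theta)'\},\tag{1·2}
$$

which equals 1 for the maximum likelihood estimator $\delta^0=X$. Throughout we take $k>p+1$ and put $q=k-p-1$. With probability one $X$ has rank $p$, so we may define

$$
S=XX',\qquad Y=S^{-1}X,\qquad \delta^1=X-qY.\tag{1·3}
$$

The main result of Efron & Morris (1972), their Theorem 2, is that for every $\theta$

$$
R(\theta,\delta^1)=1-\frac{q^2}{pk}E_\theta\operatorname{tr}(S^{-1})<1.\tag{1·4}
$$

Their proof computes the Bayes risk under normal priors from the mean of an inverse Wishart matrix. It then recovers (1·4) by invariance and the completeness of the Wishart family. Stein (1974) gave a different approach, based on integration by parts and the derivatives of the eigenvalues of $S$.

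The shortest earlier proof known to us is that of Matsuda & Strawderman (2022, Theorem 2.5), who also obtain a matrix form of (1·4). They apply Stein's lemma for weakly differentiable functions to $Y$, differentiate $S^{-1}$ with respect to each entry of $X$, and contract the resulting multiple sums. Since $Y$ is unbounded near the matrices of deficient rank, a complete argument along these lines must also check that the lemma applies and that the expectations are finite.

We work instead with the rows of $X$, written $x_{(1)},\ldots,x_{(p)}$, and use the same notation for the rows of other matrices. Let $r_j$ be the residual from the least squares regression of $x_{(j)}$ on the other $p-1$ rows. It turns out that

$$
\delta^1_{(j)}=(x_{(j)}-r_j)+\left(1-\frac{q}{|r_j|^2}\right)r_j.\tag{1·5}
$$

Given the other rows, $r_j$ is a spherical normal vector with $k-p+1$ degrees of freedom, and $q=(k-p+1)-2$ is exactly the constant of James & Stein (1961) for that dimension. This explains both the value of $q$ and the condition $k>p+1$. Because the loss is a sum over rows, the dependence between the $p$ regressions does not matter.

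The ingredients are classical. Shrinking towards a fixed subspace is a familiar device, used for example in § 7 of Efron & Morris (1972). Conditioning on all rows but one is the textbook route to the distribution of a diagonal element of $S^{-1}$ when $\theta=0$ (Muirhead, 1982, § 3.2). Our contribution is to combine them through (1·5), and we do not know of an earlier proof of (1·4) that does so.

The whole proof of (1·4), including the univariate identity and all questions of integrability, consists of the two lemmas of § 2 and Theorem 1 of § 3. The rest of the paper gives consequences. In §§ 4 and 5 we recover Theorems 1 and 3 of Efron & Morris, and in § 6 we prove the bound conjectured by Matsuda (2022).

## 2. REDUCTION TO THE UNIVARIATE RULE

We first identify the rows of $Y$. Let $V_j$ be the subspace of $\mathbb R^k$ orthogonal to all rows of $X$ other than the $j$th, so that $r_j$ is the projection of $x_{(j)}$ on $V_j$. When $X$ has rank $p$, the dimension of $V_j$ is $k-p+1=q+2$, and $r_j\neq0$.

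**LEMMA 1.** *If $X$ has rank $p$, then $y_{(j)}=r_j/|r_j|^2$.*

*Proof.* Since $YX'=I$, the vector $y_{(j)}$ lies in $V_j$ and satisfies $y_{(j)}\cdot x_{(j)}=1$. It also lies in the row space of $X$, which is spanned by $r_j$ and the other $p-1$ rows. Hence $y_{(j)}=cr_j$ for some scalar $c$, and $1=c\,r_j\cdot x_{(j)}=c|r_j|^2$. ∎

This gives (1·5). Lemma 1 is a standard fact of least squares. Its consequence $\operatorname{tr}(S^{-1})=\sum|r_j|^{-2}$ is known in random matrix theory as the negative second moment identity (Tao & Vu, 2010, Lemma A.4).

The second lemma is the identity behind the univariate James–Stein theorem. We prove it by a radial version of the integration by parts of Stein (1974, 1981), in which the singularity at the origin causes no trouble.

**LEMMA 2.** *Let $z\sim\mathcal N_d(\mu,I)$ with $d\geq3$. Then $E|z|^{-2}$ is at most a finite constant $c_d$ not depending on $\mu$, and*

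$$
E\,\frac{(z-\mu)\cdot z}{|z|^2}=(d-2)\,E\,\frac1{|z|^2}.\tag{2·1}
$$

*Proof.* The density $f$ of $z$ is at most 1, so

$$
E|z|^{-2}\leq 1+\int_{|z|\leq1}|z|^{-2}\,dz=c_d<\infty.
$$

By the Cauchy–Schwarz inequality, the left side of (2·1) is also absolutely convergent. On a ray $z=tu$, with $|u|=1$ and $t>0$,

$$
\frac{d}{dt}\{t^{d-2}f(tu)\}=\frac{(d-2)-(z-\mu)\cdot z}{|z|^2}\,f(z)\,t^{d-1}.
$$

The function in braces vanishes at $t=0$ and as $t\to\infty$, so the right side integrates to zero along each ray. Integrating over $u$ gives (2·1) in polar co-ordinates. ∎

## 3. THE RISK FUNCTION

**THEOREM 1.** *Under (1·1) with $k>p+1$, the expectation $E_\theta\operatorname{tr}(S^{-1})$ is finite and (1·4) holds for every $\theta$.*

*Proof.* Fix $j$ and condition on all rows but the $j$th. This fixes $V_j$ and leaves $x_{(j)}\sim\mathcal N_k(\theta_{(j)},I)$. In orthonormal co-ordinates on $V_j$ we therefore have $r_j\sim\mathcal N_{q+2}(\mu,I)$, where $\mu$ is the projection of $\theta_{(j)}$ on $V_j$. By Lemma 1,

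$$
(x_{(j)}-\theta_{(j)})\cdot y_{(j)}=\frac{(r_j-\mu)\cdot r_j}{|r_j|^2},\qquad |y_{(j)}|^2=\frac1{|r_j|^2}.
$$

Apply Lemma 2 with $d=q+2$ and average over the other rows. This gives

$$
E_\theta|y_{(j)}|^2\leq c_{q+2},\qquad E_\theta\{(x_{(j)}-\theta_{(j)})\cdot y_{(j)}\}=q\,E_\theta|y_{(j)}|^2.\tag{3·1}
$$

Expanding the square, we obtain

$$
E_\theta|x_{(j)}-\theta_{(j)}-qy_{(j)}|^2=k-q^2E_\theta|y_{(j)}|^2.
$$

Sum over $j$ and divide by $pk$. Since $YY'=S^{-1}$, we have $\sum|y_{(j)}|^2=\operatorname{tr}(S^{-1})>0$, and (1·4) follows. ∎

The proof shows that each row is improved separately. A rotation turns this into the matrix formula of Matsuda & Strawderman (2022), which is (3·3) below.

**COROLLARY 1.1.** *Under the assumptions of Theorem 1,*

$$
E_\theta\{(X-\theta)Y'+Y(X-\theta)'\}=2q\,E_\theta(S^{-1}),\tag{3·2}
$$

$$
E_\theta\{(\delta^1-\theta)(\delta^1-\theta)'\}=kI-q^2E_\theta(S^{-1}).\tag{3·3}
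$$

*Proof.* The difference $\Delta$ between the two sides of (3·2) is symmetric, and by (3·1) its diagonal is zero. For orthogonal $\Gamma$, replacing $(X,\theta)$ by $(\Gamma X,\Gamma\theta)$ preserves (1·1) and replaces $Y$ by $\Gamma Y$. Hence $\Gamma\Delta\Gamma'$ also has zero diagonal. Choosing $\Gamma$ to diagonalize $\Delta$ shows that $\Delta=0$. Expanding the product in (3·3) and using (3·2) completes the proof. ∎

## 4. RELATIVE SAVINGS LOSS

Now let the $\theta_i$ be independent $\mathcal N_p(0,A)$ vectors, and put $B=(A+I)^{-1}$. Write $E_A$ for expectation over $\theta$ and $X$ jointly, and $R(A,\delta)$ for the Bayes risk. The posterior mean of $\theta$ is $\delta^*=(I-B)X$. Each column has posterior covariance matrix $I-B$, so $R(A,\delta^*)=1-\operatorname{tr}(B)/p$. Efron & Morris measure a rule by its relative savings loss,

$$
RSL(A,\delta)=\frac{R(A,\delta)-R(A,\delta^*)}{1-R(A,\delta^*)}.\tag{4·1}
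$$

They obtain (1·4) from the next result. Here the deduction runs the other way.

**THEOREM 2.** *If $k>p+1$, then $RSL(A,\delta^1)=(p+1)/k$ for every covariance matrix $A$.*

*Proof.* Since $E_A(X-\theta\mid X)=BX$ and $XY'=I$, we have $E_A\{(X-\theta)Y'\}=B$. The bound in (3·1) is uniform in $\theta$, so this expectation exists and (3·2) may be averaged over the prior. The result is

$$
q\,E_A(S^{-1})=B.\tag{4·2}
$$

By (1·4), $R(A,\delta^1)=1-q\operatorname{tr}(B)/(pk)$, and (4·1) equals $1-q/k=(p+1)/k$. ∎

Equation (4·2) is the formula for the mean of an inverse Wishart matrix, which thus appears as a by-product.

## 5. UNKNOWN COVARIANCE MATRIX

Suppose in this section that the independent columns are $x_i\sim\mathcal N_p(\theta_i,D)$, with $D$ positive definite, and that the loss is $\operatorname{tr}\{(\delta-\theta)'D^{-1}(\delta-\theta)\}/(pk)$. Let $\hat D$ be a symmetric estimate of $D$ with finite second moments. We assume that it is independent of $X$ and that its distribution does not depend on $\theta$. Define

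$$
\hat\delta^1=X-q\hat DS^{-1}X,\qquad M=D^{-1/2}\hat DD^{-1/2},\qquad H=E\{(M-I)^2\}.
$$

**THEOREM 3.** *Under these assumptions, with $k>p+1$,*

$$
R(\theta,\hat\delta^1)=1-\frac{q^2}{pk}\operatorname{tr}\{(I-H)\,E_\theta(D^{1/2}S^{-1}D^{1/2})\}.\tag{5·1}
$$

*For the prior of § 4, with $\delta^*$ the Bayes rule of the present model and $\tilde B=D^{1/2}(A+D)^{-1}D^{1/2}$,*

$$
RSL(A,\hat\delta^1)=\frac{p+1}{k}+\frac qk\,\frac{\operatorname{tr}(H\tilde B)}{\operatorname{tr}(\tilde B)}.\tag{5·2}
$$

*Proof.* Multiply $X$, $\theta$ and the estimate on the left by $D^{-1/2}$. This restores the model (1·1) and the risk (1·2), and takes $S^{-1}$ to $D^{1/2}S^{-1}D^{1/2}$ and $A$ to $D^{-1/2}AD^{-1/2}$. In the new variables the rule is $X-qMY$, and the matrix $B$ of § 4 is $\tilde B$. Since $M$ is symmetric, (3·2) shows that, given $M$, the expected sum of squared errors is

$$
pk-q^2\operatorname{tr}\{(2M-M^2)E_\theta(S^{-1})\}.
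$$

Averaging over $M$ gives (5·1). By (4·2) the Bayes risk is then $1-q\operatorname{tr}\{(I-H)\tilde B\}/(pk)$, and (5·2) follows from (4·1). ∎

Formula (5·2) is Theorem 3 of Efron & Morris written in symmetric form. Their Corollary 3.1 is the case $E(M)=E(M^2)=aI$, in which $H=(1-a)I$.

## 6. COMPARISON WITH THE BEST LINEAR RULE

Return to (1·1) and put $\sigma=\theta\theta'$. Inequalities between symmetric matrices will mean that the difference is nonnegative definite. A linear rule $CX$ has risk matrix

$$
E_\theta\{(CX-\theta)(CX-\theta)'\}=C(\sigma+kI)C'-C\sigma-\sigma C'+\sigma.
$$

Completing the square shows that this is least at $C=\sigma(\sigma+kI)^{-1}$, where it equals $k\sigma(\sigma+kI)^{-1}$. Matsuda (2022, Theorem 3.1) proved that the risk matrix of $\delta^1$ exceeds this minimum by at most $2(p+1)I$. He conjectured that $(p+1)I$ suffices, as was known for $p=1$. The reduction to rows carries the univariate argument over to every $p$.

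We need one standard fact not used above. If $z\sim\mathcal N_d(\mu,I)$, then $|z|^2$ is distributed as $\chi^2_{d+2K}$, where $K$ is Poisson with mean $\frac12|\mu|^2$; see James & Stein (1961). For $d\geq3$, Jensen's inequality therefore gives

$$
E|z|^{-2}=E\{(d-2+2K)^{-1}\}\geq(d-2+|\mu|^2)^{-1},\tag{6·1}
$$

with equality when $\mu=0$.

**THEOREM 4.** *Under (1·1) with $k>p+1$, for every $\theta$,*

$$
E_\theta\{(\delta^1-\theta)(\delta^1-\theta)'\}\leq(p+1)I+q\sigma(\sigma+qI)^{-1}\leq(p+1)I+k\sigma(\sigma+kI)^{-1}.\tag{6·2}
$$

*Both inequalities are equalities at $\theta=0$.*

*Proof.* After a rotation as in Corollary 1.1, we may suppose that $\sigma$ is diagonal, so that the rows of $\theta$ are orthogonal. Let $J$ be the diagonal matrix that changes the sign of the $j$th row. Let $\Lambda$ be the reflection of $\mathbb R^k$ that reverses $\theta_{(j)}$ and fixes its orthogonal complement, or the identity if $\theta_{(j)}=0$. Then $J\theta\Lambda=\theta$, so $JX\Lambda$ has the same distribution as $X$. Hence $JE_\theta(S^{-1})J=E_\theta(S^{-1})$. As this holds for each $j$, the matrix $E_\theta(S^{-1})$ is diagonal.

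Its $j$th diagonal element is $E_\theta|r_j|^{-2}$. In the proof of Theorem 1, the conditional mean $\mu$ of $r_j$ is a projection of $\theta_{(j)}$, so $|\mu|^2\leq\sigma_{jj}$. By (6·1), $E_\theta|r_j|^{-2}\geq(q+\sigma_{jj})^{-1}$, and therefore

$$
E_\theta(S^{-1})\geq(\sigma+qI)^{-1},
$$

with equality at $\theta=0$. Substitution in (3·3) gives the first inequality of (6·2). The second holds because $ts/(t+s)$ is nondecreasing in $t>0$ for each $s\geq0$. ∎
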